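# A deterministic approximation scheme for counting tournaments with a given score sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of labeled tournaments that have a prescribed score sequence. We give a deterministic algorithm which, for every score sequence on $n$ vertices and every $\varepsilon\in(0,1)$, computes this number with relative error at most $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. To our knowledge, all earlier polynomial-time schemes for general score sequences are randomized. The degree of our polynomial is a very large constant.

The algorithm cuts the sequence wherever few upsets are possible. The long pieces that remain are, with high probability, *thick*: every set of players must win many games against the others. For thick sequences we prove that a uniform tournament has nearly the arc probabilities of the Bradley–Terry model, and we refine this estimate into a formula with exponentially small error.

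## 1 Introduction

Tournaments with prescribed scores have been studied in combinatorics since the work of Landau [13], and they arise in statistics as the outcomes of paired comparisons. A tournament is an orientation of the complete graph, and the *score* of a vertex is its outdegree. Landau's criterion decides quickly whether the number $N(s)$ of labeled tournaments with scores $s=(s_1,\dots,s_n)$ is positive. How large is $N(s)$? Can it be estimated efficiently without random bits?

Kannan, Tetali and Vempala [11] considered the random generation of these tournaments, together with that of bipartite graphs with given degrees. They showed that reversing random cyclic triangles mixes rapidly when $s$ is near-regular, and McShine [18] removed this restriction. A randomized approximation scheme for $N(s)$ also follows from the permanent algorithm of Jerrum, Sinclair and Vigoda [10]. On the bipartite side, Fu, Qin and Wang [5] recently proved rapid mixing for all degrees. Liu and Meng [16] proved that exact counting of such graphs is #P-complete, and report an independent proof by Panova.

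We show that randomness is not needed for tournaments. Our main result (Theorem 5) is a deterministic fully polynomial approximation scheme for $N(s)$, with no assumption on $s$. It does not cover bipartite graphs, and it is not meant to be practical.

Earlier deterministic estimates are of two kinds. The first kind are asymptotic formulas. Those of Spencer [20] and McKay and Wang [17] apply near the regular sequence. Isaev, Iyer and McKay [8] allow more imbalance, but still need the strengths of the players to be close together. Isaev, McKay and Zhang [9] give an asymptotic series in the regular case. The second kind are general algorithms. Recent polynomial-time algorithms for an $n\times n$ permanent reach the factors $(1+\varepsilon)^n$ [4] and $e^{o(n)}$ [12]. Yin and Zhang [22] give polynomial-time schemes for several spin systems on graphs of unbounded degree, in regimes of weak interaction.

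Our second result (Theorem 1) is structural. Suppose every set of $k$ players must win at least $W\min(k,n-k,W)$ games against the rest, where $W$ exceeds an absolute constant. Let $\alpha_i$ be the Bradley–Terry strengths fitted to the scores. Then, in a uniform tournament with these scores, the log-odds that $i$ beats $j$ are $\alpha_i-\alpha_j+O((1+|\alpha_i-\alpha_j|)/W)$. The strengths may be spread arbitrarily widely.

The algorithm combines two methods. Where at most $M^2$ upsets cross a cut of the sorted sequence, an exact recursion costs $e^{O(M)}$. Between such cuts, an iteration gives relative error $e^{-cM}$ at cost $e^{O(M)}$. Both are polynomial when $M$ has order $\log(n/\varepsilon)$.

Several ingredients are borrowed. The recursion is of the kind used by Miller and Harrison [19]. Comparison with a maximum-entropy model follows Barvinok and Hartigan [1], and working with ratios of neighboring counts follows Liebenau and Wormald [14]. We use stable polynomials [2, 3, 21], Dyson–Schwinger equations [7], and the thinning of weighted samples by Carathéodory's theorem [15]. Lemma 7 is in the spirit of the bounds on elementary symmetric functions in [6].

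## 2 An exact recursion

Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $e_i$ is a unit vector. For $\tau\in\mathbb Z^m$, the number $N(\tau)$ is the coefficient of $x^\tau$ in
$$\Pi(x)=\prod_{i<j}(x_i+x_j).$$
For a real vector $\tau$ with sum $\binom m2$, the *slack* of $U\subseteq[m]$ is $\mathrm{sl}_\tau(U)=\sum_{i\in U}\tau_i-\binom{|U|}2$. In a tournament with scores $\tau$, it is the number of arcs leaving $U$. By Landau's theorem, an integer vector with this sum has $N(\tau)>0$ exactly when all slacks are nonnegative.

Assume $s_1\le\dots\le s_n$ and $N(s)>0$, and put $S_k=\mathrm{sl}_s([k])$. Let $G_k(\lambda)$ count the tournaments on $[k]$ in which the numbers $s_i-(\text{score of }i)$ are nonnegative and the positive ones form the partition $\lambda$. Then $|\lambda|=S_k$, $G_0(\emptyset)=1$ and $G_n(\emptyset)=N(s)$.

Consider a block $(a,b]$ of vertices. Suppose that $j\in(a,b]$ loses $\delta_j$ games to $[a]$ and wins $\delta'_j$ games against $(b,n]$. Its score inside the block is then $\sigma_j+\delta_j-\delta'_j$, where $\sigma_j=s_j-a$. An *arrangement* of a partition is a nonnegative vector whose positive entries are its parts. Put
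$$T(\nu,\nu')=\sum_{\delta,\delta'}N(\sigma+\delta-\delta'),$$
where $\delta$ and $\delta'$ range over the arrangements of $\nu$ and $\nu'$ on the block.

Let $K(\lambda,\nu,\mu)$ count the $(0,1)$-matrices with one row for each part of $\lambda$ and column sums $\nu$, such that subtracting the row sums from $\lambda$ leaves an arrangement of $\mu$. Then
$$G_b(\lambda')=\sum_{\lambda,\nu}\ \sum_{\mu\cup\nu'=\lambda'}G_a(\lambda)\,K(\lambda,\nu,\mu)\,T(\nu,\nu').\tag{1}$$

**Lemma 1** *If $S_a,S_b\le3M^2$, then (1) can be evaluated from $G_a$ and $T$ in time $e^{O(M)}n^{O(1)}$. Also, $N(\tau)$ can be computed exactly in time $e^{O(m)}$.*

Proof. There are $e^{O(M)}$ partitions of size at most $3M^2$. The number of ways in which one column turns one partition into another is a product of binomial coefficients, so $K$ can be computed column by column. When $b=a+1$, $T$ is 0 or 1. The last statement follows by adding one vertex at a time, since all slacks are at most $m^2$. □

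### 2.1 Stable polynomials

A real polynomial is *stable* if it is zero or has no zero with all variables in the open upper half-plane. Linear forms with nonnegative coefficients are stable. Stability is preserved by products, by limits of bounded degree, by differentiation and by substituting real numbers [21]. Hence it is preserved by extracting the coefficient of $x_i^k$. A stable polynomial in one variable has only real roots. A nonzero stable quadratic form with nonnegative coefficients has exactly one positive eigenvalue [3].

Thus, for any graph, the number of orientations with scores $\tau+t(e_i-e_j)$ is a log-concave sequence in $t$ without internal zeros. If exchanging $i$ and $j$ preserves the graph, the sequence is symmetric, and so it does not increase as the two scores move apart.

Let $\pi_{ij}(\tau)$ be the probability that $i$ beats $j$ in a uniform tournament with scores $\tau$. Put
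$$r_{ij}(\tau)=\log\frac{N(\tau+e_i-e_j)}{N(\tau)},\qquad \chi_{ij}(\tau)=1-e^{\,r_{ij}(\tau)+r_{ji}(\tau)}.$$

**Lemma 2** *The following hold whenever all counts involved are positive.*

*(a) $|\chi_{ij}(\tau)^{-1/2}-\chi_{ij}(\tau+e_i-e_j)^{-1/2}|\le1$.*

*(b) For distinct $i,j,l$ and either sign, let $n_{pq}=N\big(\tau\pm(p(e_i-e_l)+q(e_j-e_l))\big)$. Then*
$$\Big(1-\frac{n_{11}n_{00}}{n_{10}n_{01}}\Big)^2\le\Big(1-\frac{n_{20}n_{00}}{n_{10}^2}\Big)\Big(1-\frac{n_{02}n_{00}}{n_{01}^2}\Big).$$

*(c) $r_{ij}\le\log(\pi_{ji}/\pi_{ij})\le-r_{ji}$.*

Proof. Let $c_k=N(\tau+k(e_i-e_j))$.

(a) Extracting a coefficient in $x$ from $(x+t)^3\sum c_kx^k$ shows that $c_{-1}+3c_0t+3c_1t^2+c_2t^3$ has real roots. Let $u,v$ be the two values of $\chi$. Nonnegativity of the discriminant reads $4uv\ge(u+v-uv)^2$, which gives $(\sqrt u-\sqrt v)^2\le uv$. If one value were zero, all values along the line would be zero, which is impossible for a finite sequence. Divide by $uv$.

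(b) Take the plus sign, and extract the coefficient of $x^{\tau-2e_l+k(e_i+e_j+e_l)}$ from $\Pi\prod_{v\in\{i,j,l\}}(x_v+t_v)^k$. Divide by $k^2$ and let $k\to\infty$. This shows that $\sum_{u,v}N(\tau-2e_l+e_u+e_v)t_ut_v$ is stable. The Schur complement of its $(l,l)$ entry is therefore negative semidefinite, which is the claim. Reversing all arcs gives the minus sign.

(c) Let $c'_k$ count those of the $c_k$ tournaments in which $i$ beats $j$. Then $c'$ is log-concave, $c_k=c'_k+c'_{k+1}$, and $\pi_{ji}/\pi_{ij}=c'_1/c'_0$. This ratio lies between $c_1/c_0$ and $c_0/c_{-1}$. □

## 3 A condition for accurate estimates

Let $m\ge2$. A real vector $\tau$ with sum $\binom m2$ is *$W$-thick* if
$$\mathrm{sl}_\tau(U)\ge W\min(|U|,\,m-|U|,\,W)\qquad\text{for all }U\subseteq[m].$$
We always assume that $W$ exceeds a large absolute constant. Thickness implies $m\ge2W+1$. The $W$-thick vectors form a convex set invariant under permutations. So moving a unit from a higher integer score to a lower one preserves thickness.

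Let $\varphi(t)=e^t/(1+e^t)$ and $\Phi_i(\alpha)=\sum_{j\ne i}\varphi(\alpha_i-\alpha_j)$. If all nonempty proper subsets have positive slack, then $\tau=\Phi(\alpha)$ for a vector $\alpha$ that is unique up to an additive constant [23]. It minimizes the convex function
$$\sum_{i<j}\log(e^{\alpha_i}+e^{\alpha_j})-\langle\tau,\alpha\rangle.\tag{2}$$
We call its entries the *strengths* of $\tau$. They are ordered in the same way as the scores.

### 3.1 The network of strengths

Let $\alpha_1\le\dots\le\alpha_m$ be any vector. For an unsorted vector, the following definitions are applied after sorting. Put
$$w_{ij}=\varphi'(\alpha_i-\alpha_j),\quad w_i=\sum_{j=1}^m w_{ij},\quad \omega_k=\sum_{i\le k<j}w_{ij},\quad A_k=\sum_{i\le k}e^{\alpha_i},\quad B_k=\sum_{j\ge k}e^{-\alpha_j}.$$
The derivative of $\Phi$ is the Laplacian $(Lu)_i=\sum_jw_{ij}(u_i-u_j)$. We write $L^{-1}$ for its pseudo-inverse. For $i\le j$ we have $\frac14e^{\alpha_i-\alpha_j}\le w_{ij}\le e^{\alpha_i-\alpha_j}$. Hence
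$$\tfrac14A_kB_{k+1}\le\omega_k\le A_kB_{k+1},\qquad \tfrac14\max(e^{-\alpha_i}A_i,\ e^{\alpha_i}B_i)\le w_i\le e^{-\alpha_i}A_i+e^{\alpha_i}B_i.\tag{3}$$
Every statement below has a mirror image, obtained by replacing $\alpha$ with $-\alpha$.

A pair $i<j$ is *short* if $j=i+1$, or $A_j\le2A_i$, or $B_i\le2B_j$. A pair nested in a short pair is short. Let $d(i,j)$ be the least number of short pairs in a chain joining $i$ and $j$. A shortest chain can be taken monotone. For $i\le j$ define
$$\rho(i,j)=\prod_{k=i}^{j-1}\min\Big(2,\frac{B_k}{B_{k+1}}\Big),\qquad \rho(j,i)=\prod_{k=i}^{j-1}\min\Big(2,\frac{A_{k+1}}{A_k}\Big).$$
A pair is short exactly when one of these is at most 2.

Fix a small constant $\gamma\le1/4$. A positive vector $\theta$ is *tempered* if $\theta_j\le2\theta_i\,\rho(i,j)^\gamma$ for all $i,j$. The *congestion* of a vector $g$ with sum zero is
$$\mathrm{cong}_\theta(g)=\max\Big(\max_k\frac{|g_k|}{\theta_kw_k},\ \max_{k<m}\frac{|g_1+\dots+g_k|}{\theta_k\omega_k}\Big).$$
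We omit the subscript when $\theta\equiv1$.

**Lemma 3** *(a) $2^{d(i,j)}\le2\rho(i,j)^2$ and $d(i,j)\le C(1+|\alpha_i-\alpha_j|)$.*

*(b) For $i\le j$, $\ \sum_{i\le k<j}\min(1,\alpha_{k+1}-\alpha_k)\le\log(e^{\alpha_j}B_j)+3\log\rho(i,j)$.*

*(c) Let $\theta$ be tempered, and suppose $f_{ij}=-f_{ji}$ and $|f_{ij}|\le w_{ij}2^{d(i,j)/8}\max(\theta_i,\theta_j)$. Then $\sum_j|f_{ij}|\le C\theta_iw_i$, and the vector $g_i=\sum_jf_{ij}$ has $\mathrm{cong}_\theta(g)\le C$.*

Proof. (a) Go from $i$ toward $j$ as far as $\rho\le2$ allows, and then one vertex further. These two steps at least double $\rho$, which gives the first bound. If $0\le\alpha_j-\alpha_i\le1$ and $k$ is a median of $[i,j]$, then $B_i\le(1+e)B_k$ and $A_j\le(1+e)A_k$. So $d(i,j)\le C$, and the second bound follows.

(b) Put $b_k=e^{\alpha_k}B_k\ge1$. If $B_k\le2B_{k+1}$, use $\alpha_{k+1}-\alpha_k=\log(b_{k+1}/b_k)+\log(B_k/B_{k+1})$. Otherwise $b_k<2$, so $1\le\log(b_{k+1}/b_k)+3\log2$. Sum over $k$.

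(c) We have
$$\sum_{j\ge i}e^{-\alpha_j}\rho(i,j)^{1/2}\le B_i^{1/2}\sum_{j\ge i}(B_j-B_{j+1})B_j^{-1/2}\le2B_i.$$
With (a), (3) and the mirror inequality, this bounds the sum at a vertex. For the sum over $i\le k<j$, use $d(i,j)\le d(k,i)+1+d(k+1,j)$ and sum over $i$ and $j$ separately. □

The next estimate is proved in the Appendix, where $\gamma$ is chosen.

**Lemma 4** *Suppose all $w_i\ge4$, $\theta$ is tempered and $Lu=g$. Then every short pair satisfies $|u_i-u_j|\le C\max(\theta_i,\theta_j)\,\mathrm{cong}_\theta(g)$.*

Write $\Phi(\alpha+u)=\Phi(\alpha)+Lu+Q(u)$, where $Q_i(u)=\sum_jq_{ij}(u_i-u_j)$ and
$$q_{ij}(t)=\varphi(\alpha_i-\alpha_j+t)-\varphi(\alpha_i-\alpha_j)-w_{ij}t.$$

**Lemma 5** *Suppose all $w_i\ge4$ and $\mathrm{cong}(g)\le c$. Then $\Phi(\alpha)+g=\Phi(\alpha+u)$ for some $u$ with $|u_i-u_j|\le C\,\mathrm{cong}(g)$ on short pairs. The metric $d'$ of $\alpha+u$ satisfies $d'\le d_0d$, where $d_0$ is an absolute constant.*

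Proof. Put $\epsilon=\mathrm{cong}(g)$. For real $t$ we have $|q_{ij}(t)|\le w_{ij}t^2e^{|t|}$. If $u$ varies by at most $C\epsilon$ on short pairs, Lemma 3(c) therefore gives $\mathrm{cong}(Q(u))=O(\epsilon^2)$. By Lemma 4, the map $u\mapsto L^{-1}(g-Q(u))$ preserves the set of such $u$ with sum zero. Brouwer's theorem gives the solution.

Let $\alpha'=\alpha+u$ and let $i<j$ be short. By symmetry, assume $j=i+1$ or $A_j\le2A_i$. Lemma 3(a) gives $|u_k-u_l|\le(1+|\alpha_k-\alpha_l|)/4$ for all $k,l$. Hence $\alpha'_j\ge\alpha'_i-1/4$, and the set $J=\{k:\alpha'_i+1<\alpha'_k<\alpha'_j-1\}$ lies inside $(i,j)$. So $\sum_Je^{\alpha'_k}\le Ce^{u_i}A_i$.

At least half of $A_i$ comes from vertices with $d(k,i)\le1$, so $\sum_{k\le i}e^{\alpha'_k}\ge ce^{u_i}A_i$. Thus the sums $A$ for $\alpha'$ grow by a bounded factor along $J$, and $J$ has bounded $d'$-diameter. The other strengths between $\alpha'_i$ and $\alpha'_j$ lie in two unit intervals. So $d'(i,j)\le C$. □

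**Lemma 6** *Let $\tau$ be $W$-thick, with strengths $\alpha$.*

*(a) We have $\omega_k\ge\frac W2\min(k,m-k,W)$ and $w_i\ge W/8$. If $|\tau_i-\tau_j|\le cW$, then $|\alpha_i-\alpha_j|\le C|\tau_i-\tau_j|/W$.*

*(b) Let $g$ be a sum of $k\le cW$ vectors $e_i-e_j$, each with $d(i,j)\le D$. Then $\tau+g$ is $(W/2)$-thick, and its metric is at most $d_0d$. Its strengths are $\alpha+u$, where $u$ varies by at most $Ck/W$ on short pairs and by at most $Ck(W^{-1}+DW^{-2})$ overall.*

Proof. (a) For $t\le0$ we have $\varphi'(t)\ge\varphi(t)/2$, so $\omega_k\ge\mathrm{sl}_\tau([k])/2$. Both $\omega_{k-1}$ and $\omega_k$ are at most the product of $e^{-\alpha_k}A_k\le k$ and $e^{\alpha_k}B_k\le m-k+1$. So one of these two factors is at least $W/2$, and (3) gives $w_k\ge W/8$. Finally, the increasing function $\sum_j\varphi(t-\alpha_j)$ equals $\tau_i+\frac12$ at $\alpha_i$, and its derivative is at least $w_i/e$ within distance 1 of that point.

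(b) Every slack changes by at most $k$, and $\mathrm{cong}(g)\le Ck/W$. With Lemma 5 this gives everything but the last bound.

For $l\le W$ we have $Wl/2\le\omega_l\le le^{\alpha_l}B_{l+1}$, so $B_l/B_{l+1}\le1+2/W$. The first $W$ vertices thus have bounded $d$-diameter, and so do the last $W$. Hence the tempered vector
$$\theta_l=W^{-2}+W^{-1}\sum_{p\in\{1,i,j,m\}}2^{-\gamma d(p,l)/2}$$
has $\mathrm{cong}_\theta(e_i-e_j)\le C$. The vector $L^{-1}(e_i-e_j)$ takes its extreme values at $i$ and $j$. Summing Lemma 4 along a shortest chain bounds its oscillation by $C(W^{-1}+d(i,j)W^{-2})$.

The same bound holds at each point $\tau+tg$, $0\le t\le1$. The derivative of the strengths in $t$ is $L^{-1}g$, with $L$ taken at that point. Integrate over $t$. □

We shall also use a spanning tree. Suppose $[m]$ is partitioned into intervals, called *classes*. Two classes are *linked* if their nearest vertices form a short pair. Choose a root class. On each side of it, form a backbone by jumping repeatedly to the farthest linked class. The parent $I^*$ of a class $I$ is the nearest backbone class that lies strictly closer to the root. A link spans at most three backbone classes, so the tree path between the classes of $k$ and $l$ has length at most $C(1+d(k,l))$.

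### 3.2 Ratios of neighboring counts

**Theorem 1** *If $\tau$ is a $W$-thick integer vector with strengths $\alpha$, and $W$ exceeds an absolute constant, then for all $i\ne j$*
$$r_{ij}(\tau)=\alpha_j-\alpha_i+O\Big(\frac{d(i,j)}W\Big),\qquad\log\frac{\pi_{ij}}{\pi_{ji}}=\alpha_i-\alpha_j+O\Big(\frac{d(i,j)}W\Big).$$

Proof. The second statement follows from the first by Lemma 2(c). For any chain $i=k_0,\dots,k_d=j$,
$$r_{ij}(\tau)=\sum_{t=1}^dr_{k_{t-1}k_t}(\tau+e_{k_t}-e_j).\tag{4}$$
By Lemma 6(b), it therefore suffices to find an absolute integer $K$ such that
$$|r_{ij}(\tau)-(\alpha_j-\alpha_i)|\le K/W\qquad\text{whenever }d(i,j)\le d_0.\tag{5}$$
We use induction on $\sum\tau_i^2$. Below, $W$ is large in terms of $K$, and no other constant depends on $K$.

Call a $W$-thick integer vector *earlier* if it has a smaller sum of squares than $\tau$. If $\sigma$ is earlier and $\sigma_i<\sigma_j$, then, in terms of the strengths and metric of $\sigma$,
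$$r_{ij}(\sigma)=\alpha_j-\alpha_i+O(Kd(i,j)/W).\tag{6}$$
Indeed, we may take $j$ to be the first vertex with its score. Then every sequence in (4), for a shortest monotone chain, is earlier.

*Step 1.* We claim that for $D=d(i,j)\le W^{1/10}$,
$$\chi_{ij}(\tau+t(e_i-e_j))\le\frac{CD}W\quad(|t|\le1),\qquad r_{ij}(\tau)=\alpha_j-\alpha_i+O\Big(\frac{KD}W\Big).\tag{7}$$
It suffices to consider $\tau_i\le\tau_j$.

Suppose first that $\tau_j-\tau_i\ge5K$. The sequences $\tau+t(e_i-e_j)$ with $1\le t\le K+1$ are earlier. By (6) and Lemma 6(b), their values of $r_{ij}$ are all $\alpha_j-\alpha_i+O(KD/W)$. The $K$ successive decrements equal $-\log(1-\chi_{ij})$, so one of these sequences has $\chi_{ij}\le CD/W$. Lemma 2(a) extends this bound to $-1\le t\le K+1$, and (7) follows. The same argument applies to any earlier sequence in place of $\tau$.

Now suppose $\tau_j-\tau_i<5K$, and that some score lies more than $6K$ below $\tau_i$. Let $l$ be the last such vertex. By Lemmas 3(a) and 6(a), it is at bounded distance from $i$ and $j$. By the first case, $u=\chi_{il}(\tau+e_l-e_j)$ and $v=\chi_{jl}(\tau+e_l-e_i)$ are at most $C/W$. Lemma 2(b) at $\tau-e_i-e_j+2e_l$ gives
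$$1-\chi_{ij}(\tau)\ge\frac{(1-u)(1-v)}{(1+\sqrt{uv})^2}\ge1-\frac CW.$$
A score more than $6K$ above $\tau_j$ is handled with the minus sign in Lemma 2(b).

In the remaining case all scores lie within $17K$ of each other. We use the theorem of McKay and Wang [17] in the following form. If $V=\sum(2\sigma_i-m+1)^2=O(m)$, then $N(\sigma)=(1+o(1))f(m)e^{-V/2m}$, where $f(m)$ does not depend on $\sigma$. Take $t=\lfloor\sqrt m/10\rfloor$ and compare the counts at $\tau$ and $\tau\pm t(e_i-e_j)$. This gives
$$-\sum_{|k|<t}(t-|k|)\log\big(1-\chi_{ij}(\tau+k(e_i-e_j))\big)=8t^2/m+o(1).$$
So one of these values of $\chi$ is at most $9/m$, and Lemma 2(a) gives $\chi_{ij}(\tau)\le25/m$.

Whenever $\tau_j-\tau_i<5K$, Lemma 2(a) now extends the bound $C/W$ to $|t|\le5K+1$. The counts along the line are symmetric about $t=(\tau_j-\tau_i)/2$, so $r_{ij}=O(K/W)$. Also $\alpha_j-\alpha_i=O(K/W)$. This proves (7).

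*Step 2.* Let $i,j,l$ have mutual distances at most $D\le W^{1/10}$. Apply Lemma 2(b) at $\tau$ with the plus sign. By (7), $n_{11}n_{00}\ge(1-CD/W)n_{10}n_{01}$. Log-concavity in the direction $e_j-e_l$ gives $N(\tau+e_i-e_j)\,n_{11}\le n_{10}^2$. Together these give $r_{ij}+r_{jl}\le r_{il}+CD/W$. Reverse the order of the three vertices and use (7) again to obtain
$$|r_{ij}+r_{jl}-r_{il}|\le CD/W.$$

Take the tree of Section 3.1 with singleton classes. Define $u$ by $u_j-u_i=r_{ij}-(\alpha_j-\alpha_i)$ whenever $i$ is the parent of $j$. By (7), $|u_i-u_j|\le CKd(i,j)/W$ for all pairs. Adding along tree paths, we get
$$r_{ij}=\alpha_j-\alpha_i+u_j-u_i+O(d(i,j)^2/W)\qquad\text{if }d(i,j)\le W^{1/20}.\tag{8}$$

*Step 3.* Put $f_{ij}=\pi_{ij}-\varphi(\alpha_i-\alpha_j)-w_{ij}(u_i-u_j)$ and $d=d(i,j)$. If $d\le W^{1/20}$, then (8) and Lemma 2(c) give $|f_{ij}|\le Cw_{ij}d^2/W$.

If $d>W^{1/20}$ and $i<j$, then $\tau_j-\tau_i\ge3$. By Lemma 2(c), log-concavity and (6),
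$$\pi_{ij}\le e^{-r_{ij}(\tau+e_i-e_j)}\le4w_{ij}e^{CKd/W}.$$
In both cases $|f_{ij}|\le Cw_{ij}2^{d/8}/W$.

Since $\sum_{j\ne i}\pi_{ij}=\tau_i=\Phi_i(\alpha)$, we have $(Lu)_i=-\sum_{j\ne i}f_{ij}$. By Lemmas 3(c) and 4, $u$ varies by at most $C/W$ on short pairs. Now (8) bounds the left side of (5) by $C/W$, with $C$ independent of $K$. Choose $K\ge C$. □

### 3.3 Higher differences

Fix a $W$-thick integer vector $\tau$ and a vertex $o$. Whenever $F\Pi$ is a Laurent polynomial, write $\langle F\rangle=[x^\tau](F\Pi)/N(\tau)$. Put
$$X_k=e^{\alpha_o-\alpha_k}\frac{x_k}{x_o},\qquad U_k=X_k-1,\qquad V_{kl}=1+\varphi(\alpha_k-\alpha_l)U_k+\varphi(\alpha_l-\alpha_k)U_l.$$
Then $x_k/(x_k+x_l)=\varphi(\alpha_k-\alpha_l)X_k/V_{kl}$. The value of $\langle\cdot\rangle$ on a product of $U$'s is a mixed difference of $N$. Stability turns the first-order estimate of Theorem 1 into a bound on differences of very high order.

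**Lemma 7** *For all $\epsilon,\gamma'>0$ there is $c'>0$ such that the following holds for $1\le t\le c'W$. Let $V$ be $1$ or some $V_{kl}$. If all vertices involved are within distance $D$ of $o$, then*
$$|\langle U_{i_1}\cdots U_{i_t}/V\rangle|\le\epsilon^te^{\gamma'D}.$$

Proof. For $J\subseteq[t]$ let $X_J=\prod_{a\in J}X_{i_a}$. We have $\langle x^\kappa\rangle=N(\tau-\kappa)/N(\tau)$, and an extra factor $x_k/(x_k+x_l)$ multiplies this by $\pi_{kl}(\tau-\kappa)$. Move one unit at a time and apply Theorem 1 and Lemma 6(b). This gives
$$|\log\langle X_J/V\rangle|\le(|J|+1)\psi,\qquad\psi=C(D+t)/W.$$

Choose $K\ge1$ with $e^{\gamma'K/2}\ge2/\epsilon$. If $D\ge Kt$, expanding the product gives the bound $2^te^{2t\psi}$. This suffices when $c'$ is small.

If $D<Kt$, then $\psi$ is as small as we wish. The polynomial $p(z)=\langle\prod_a(z+X_{i_a})/V\rangle$ is obtained from a stable polynomial by extracting coefficients, after setting $x_o=1$. Hence $p(z)=\langle1/V\rangle\prod_a(z+\lambda_a)$ with all $\lambda_a>0$.

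The arithmetic mean of the $\lambda_a$ is at most $e^{3\psi}$, and their geometric mean is at least $e^{-3\psi}$. So the mean of $\lambda_a-1-\log\lambda_a$ is $O(\psi)$, and the mean of $|\lambda_a-1|$ is $O(\sqrt\psi)$. By the inequality of the means, $|p(-1)|\le e^\psi(C\sqrt\psi)^t\le\epsilon^t$. □

## 4 Counting for thick sequences

In this section $W\ge C\log m$. We choose small absolute constants in the order $\eta,\eta_1,h$, with $e^h$ rational.

A *frame* is a sorted vector $\beta\in(h\mathbb Z)^m$ for which all $w_k$ and $\omega_k$ are at least $W/100$. The notation of Section 3.1 now refers to $\beta$. The classes are the level sets of $\beta$, subdivided by a bounded number of further cuts. Note that $L$ preserves the vectors that are constant on classes. On vectors with sum zero supported in one class, $L$ is multiplication by the common value of $w_k$ on that class.

Fix a short pair $\{i,j\}$, make $i$ and $j$ singleton classes, and root the tree at $\{i\}$. Put $\theta_k=1$ between $i$ and $j$. Elsewhere put $\theta_k=\rho(k',k)^\gamma$, where $k'$ is the nearer of $i$ and $j$. Then $\theta$ is tempered. Let $\Theta_I$ be its minimum on the class $I$.

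For vectors $z,y$ with class means $\bar z_I,\bar y_I$, define
$$P_{I,p,q}=\frac1{|I|}\sum_{k\in I}(z_k-\bar z_I)^p(y_k-\bar y_I)^q,\qquad Z_I=\bar z_I-\bar z_{I^*},\qquad Y_I=\bar y_I-\bar y_{I^*}.$$
We regard these as independent *symbols*, except that $P_{I,0,0}=1$. Put $r=\eta/8$. A monomial $H$ in the symbols, of degree $p$ in $z$ and $q$ in $y$, has *radius* $\eta^pr^q$. Let $\Theta(H)$ be the largest $\Theta_I$ among its symbols, with $\Theta(1)=1$. Put $\|H\|=\eta^pr^q\,\Theta(H)$, and extend this to series as a weighted $\ell_1$ norm.

Call an integer vector $\tau$ *close* to the frame if it is $(W/4)$-thick and $\mathrm{cong}(\tau-\Phi(\beta))\le\eta_1$. For such $\tau$ we take $y=L^{-1}(\tau-\Phi(\beta))$. By Lemma 4, when $\eta_1$ is small,
$$y_k-\bar y_I=(\tau_k-\bar\tau_I)/w_k,\qquad|y_k-\bar y_I|\le r/16,\qquad|Y_I|\le r/16\qquad(k\in I).\tag{9}$$

**Theorem 2** *Given a frame, its classes and a short pair as above, one can compute in time $e^{O(W)}$ a polynomial $R$ in the symbols $P_{I,0,q}$ and $Y_I$, with $\|R-1\|\le1/2$, such that every close $\tau$ satisfies*
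$$r_{ij}(\tau)=\beta_j-\beta_i+\log R(y)+O(e^{-cW}).$$

Proof. Let $\ell=\lfloor cW\rfloor$, with $c$ small in terms of $\eta$. Put $E(z)=\Phi(\beta+z)-\tau=L(z-y)+Q(z)$. For a monomial $H$ of degree $p\ge1$ in $z$, define, with derivatives taken in $z$,
$$\mathcal LH=\mathrm{tr}(L^{-1}\nabla^2H)+\nabla H\cdot L^{-1}E,$$
$$\mathcal KH=\tfrac1p\big(\nabla H\cdot y-\mathrm{tr}(L^{-1}\nabla^2H)-\nabla H\cdot L^{-1}Q\big).$$
Euler's identity gives $H=\mathcal KH+\mathcal LH/p$. We show that $\mathcal K$ is a contraction and that $\mathcal LH$ has negligible average.

*Step 1: $\mathcal KH$ is a series in the symbols, and $\|\mathcal KH\|\le\|H\|/2$ if $p\le\ell$.*

The term $\nabla H\cdot y$ replaces one $z$ by a $y$. Its norm is at most $p\|H\|/8$.

The trace splits according to the invariant subspaces of $L$. On the subspace of a class $I$, it is $1/w_k$ times an ordinary Laplacian. That Laplacian sends $P_{I,a,b}$ to $a(a-1)(1-1/|I|)P_{I,a-2,b}$. The inner product of the gradients of $P_{I,a,b}$ and $P_{I,a',b'}$ is
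$$\frac{aa'}{|I|}\big(P_{I,a+a'-2,b+b'}-P_{I,a-1,b}P_{I,a'-1,b'}\big).$$
On the class-constant subspace, write $Z_I=g_I\cdot z$. The trace replaces a pair $Z_IZ_J$ by $g_I\cdot L^{-1}g_J$. This is $O(1/W)$ by Lemma 4, since $\mathrm{cong}(g_J)\le100/W$. So the whole trace has norm at most $Cp^2\|H\|/(\eta^2W)$.

For the last term, let $k\in I$ and $l\in J$, and let $d_{IJ}$ be the least distance between the two classes. The difference $z_k-z_l$ is a signed sum of $z_k-\bar z_I$, $z_l-\bar z_J$ and the symbols $Z$ on the tree path. Their radii sum to $\varrho\le C\eta(1+d_{IJ})$, and their classes have $\Theta\le\max(\Theta_I,\Theta_J)$.

On the complex disc $|t|\le1+|\beta_k-\beta_l|/3$ we have $|q_{kl}(t)|\le Cw_{kl}e^{|t|}$. By Lemma 3(a), this disc has radius at least $\max(1,2\varrho)$. By Cauchy's estimate, the absolute coefficients of $q_{kl}(z_k-z_l)$, weighted by radii, sum to at most
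$$Cw_{kl}\varrho^2e^{2\varrho}\le C\eta^2w_{kl}2^{d_{IJ}/8}.$$

Put $f_{kl}=w_{kl}2^{d_{IJ}/8}\max(\Theta_I,\Theta_J,\Theta(H))$. We apply Lemmas 3(c) and 4 with the tempered vector $\max(\theta,\Theta(H))$ to each kind of factor of $H$.

- Differentiating a factor $P_{I,a,b}$ replaces one $z_k-\bar z_I$ by $(Q_k-\bar Q_I)/w_k$. Lemma 3(c), at the vertex of $I$ nearest the root, gives $\sum_lf_{kl}\le Cw_k\Theta(H)$.
- Differentiating a factor $Z_I$ replaces it by $\sum_{k<l}(v_k-v_l)q_{kl}(z_k-z_l)$, where $v=L^{-1}g_I$. Put $g_k=\sum_l\mathrm{sign}(v_k-v_l)f_{kl}$. Then $\sum_{k<l}|v_k-v_l|f_{kl}=g_I\cdot L^{-1}g$. The vector $L^{-1}g$ is constant on classes. So Lemma 4, at the short pair linking $I^*$ to $I$, bounds this sum by $C\Theta(H)$.

The last term therefore has norm at most $Cp\eta\|H\|$. Altogether
$$\|\mathcal KH\|\le\Big(\frac18+\frac{C\ell}{\eta^2W}+C\eta\Big)\|H\|\le\frac12\|H\|.$$

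*Step 2: averages.* Let $\tau$ be close, with strengths $\alpha=\beta+u$. By Lemma 5, $u$ varies by at most $C\eta_1$ on short pairs. Use the notation of Section 3.3 with $o=i$, and substitute
$$z_k=u_k+\log(1+U_k).$$
Up to a common additive term, this is $\log x_k-\beta_k$. Hence $E_k=\sum_{l\ne k}x_k/(x_k+x_l)-\tau_k$.

For a power series in the $U_k$, put $\|F\|_*=\sum_\kappa|F_\kappa|(\eta/16)^{|\kappa|}\Theta(\kappa)^{1/2}$. Here $\Theta(\kappa)$ is the largest $\Theta_I$ among the classes that $\kappa$ involves. This norm is submultiplicative. Write $\Theta_{kl}$ for the larger of the weights of the classes of $k$ and $l$.

In the metric of $\tau$, a vertex of $I$ is within distance $C(1+\log\Theta_I)$ of $o$, by Lemmas 3(a) and 5. So for $1\le|\kappa|\le\ell+1$, Lemma 7 gives
$$|\langle U^\kappa\rangle|\le C4^{-|\kappa|}\|U^\kappa\|_*,\qquad|\langle U^\kappa/V_{kl}\rangle|\le C4^{-|\kappa|}\|U^\kappa\|_*\,\Theta_{kl}^{1/2}.\tag{10}$$

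Let $F_{\le\ell}$ be the part of $F$ of degree at most $\ell$ in $U$, and put $\Lambda F=\langle F_{\le\ell}\rangle$. Then $|\Lambda F|\le C\|F\|_*$. Apart from the factor $\Theta^{1/2}$, each $z_k-\bar z_I$ and each $Z_I$ has $*$-norm at most $\eta/2$. With (9), this gives for every monomial in the symbols
$$|\Lambda H|\le C\,2^{-\deg H}\,\Theta(H)^{-1/2}\|H\|,\tag{11}$$
where $\deg H$ is the total degree in $z$ and $y$.

Call $H$ *small* if $\deg H\le\ell$ and $\Theta(H)\le2^\ell$. We claim that small monomials satisfy
$$|\Lambda\mathcal LH|\le m^C2^{-\ell}\|H\|.\tag{12}$$
The series $\mathcal LH$ is a sum of terms $\partial_vF+F\,(v\cdot E)$, one for each vertex $a$ on which $H$ depends. Here $F=\partial H/\partial z_a$ and $v=L^{-1}(e_a-e_o)$. We have $\|F\|_*\le C\ell\|H\|$ and $\theta_a\le m2^\ell$.

Put $F'=F_{\le\ell}$. The operator $x_k\,\partial/\partial x_k$ multiplies the coefficient of $x^\tau$ by $\tau_k$. Applying it to $F'\Pi$ gives the exact identity
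$$\langle\partial_vF'+F'\,(v\cdot E)\rangle=0.$$
There are two differences between this expression and $\Lambda(\partial_vF+F\,(v\cdot E))$.

The first is the average of $\sum_k(v_k-v_o)\,\partial F_{\ell+1}/\partial U_k$, where $F_{\ell+1}$ is the part of $F$ of degree $\ell+1$. By (10), it is at most $m^C4^{-\ell}\|F\|_*$.

For the second, note that $v\cdot E$ is a constant plus $\sum_{k<l}(v_k-v_l)\xi_{kl}$, where $\xi_{kl}=x_k/(x_k+x_l)$. The product $V_{kl}\big(\xi_{kl}F'-(\xi_{kl}F')_{\le\ell}\big)$ is a polynomial of degree at most $\ell+1$ with no lower terms. It therefore equals $(\xi_{kl}F')_{\ell+1}$. Also $\|\xi_{kl}\|_*\le Cw_{kl}2^{d(k,l)/8}\Theta_{kl}^{1/2}$. By (10), the second difference is at most
$$C4^{-\ell}\|F\|_*\sum_{k<l}|v_k-v_l|\,w_{kl}2^{d(k,l)/8}\,\Theta_{kl}.$$
Choose signs as in Step 1 and apply Lemmas 3(c) and 4 along a chain from $o$ to $a$. This bounds the sum by $Cm\theta_a$, and (12) follows.

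*Step 3: the iteration.* Start with the series $\exp(Z_{\{j\}})=e^{z_j-z_i}$. After substitution it is linear in $U_j$, so $\Lambda$ maps it exactly to $e^{r_{ij}(\tau)-\beta_j+\beta_i}$. Repeat the following round $\ell$ times:

1. Discard the monomials that are not small.
2. Move the monomials free of $z$ to a running total $R$.
3. Apply $\mathcal K$ to what remains.

By Step 1 the norm halves in each round, so $\|R-1\|\le2(e^\eta-1)\le1/2$. By (11) and (12), the total error in $\Lambda$ is at most $m^C2^{-\ell/2}=O(e^{-cW})$. The polynomial $R$ does not depend on $\tau$.

By Lemma 3(b), only $O(\ell+\log m)$ classes have $\Theta_I\le2^\ell$. Each class has at most $k+3$ symbols of degree $k$. Evaluating the generating function of monomials at $1/2$ shows that there are at most $2^\ell C^{\ell+\log m}=e^{O(W)}$ small monomials. Only these need to be generated, and their coefficients are rational numbers of length $e^{O(W)}$. □

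The strengths of a sorted thick integer vector can be found to accuracy $h/2$ in polynomial time, by applying the ellipsoid method to (2). Indeed, $w_{k,k+1}\ge\omega_k/m^2\ge m^{-2}$. So the minimizer lies in a ball of polynomial radius, and near it the Hessian is at least $m^{-C}$ on vectors with sum zero. Rounding and sorting gives a frame within $h$ of the strengths.

**Corollary 3** *If $\tau$ is a $W$-thick integer vector and $W\ge C\log m$, then $N(\tau)$ can be computed with relative error $e^{-cW}$ in time $e^{O(W)}$.*

Proof. Sort $\tau$ and compute its frame. By Lemma 3(c), $\mathrm{cong}(\tau-\Phi(\beta))\le Ch$. If $\tau_m-\tau_1\ge2$, compute $r_{1m}(\tau)$ from (4) and Theorem 2, using the chain of consecutive vertices. All the sequences involved are close. Replace $\tau$ by $\tau+e_1-e_m$ and repeat. After at most $m^3$ moves we reach the *balanced* sequence, whose scores differ by at most one.

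The count for the balanced sequence is computed by Lemma 1 if $m\le10W$. Otherwise delete a vertex. As there are at most two score values, this expresses the count as a positive combination of at most $m$ counts on $m-1$ vertices, with products of binomial coefficients as weights. Their scores differ by at most two, so they are $W$-thick. Their ratios to the balanced count on $m-1$ vertices are computed as above. Only polynomially many errors accumulate. □

### 4.1 Summing over boundary conditions

The sum $T(\nu,\nu')$ may have superpolynomially many terms, so Corollary 3 is not yet enough.

Let $|\nu|,|\nu'|=O(W^2)$. Let $\hat\delta,\hat\delta'$ be integer vectors such that $\sigma+\hat\delta-\hat\delta'$ is within 1, in every coordinate, of a nondecreasing vector. A pair $(\delta,\delta')$ of arrangements lies *in the box* if $\|\delta-\hat\delta\|_\infty\le hW$ and $\|\delta'-\hat\delta'\|_\infty\le hW$. It is *typical* if, in addition, $\sigma+\delta-\delta'$ is $W$-thick. Let $T_0$ be the contribution of the typical pairs to $T(\nu,\nu')$.

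**Theorem 4** *Under these assumptions, one can compute in time $e^{O(W)}$ a number between $(1-e^{-cW})T_0$ and $(1+e^{-cW})T(\nu,\nu')$.*

Proof. We may assume that the vectors $\sigma+\delta-\delta'$ have sum $\binom m2$. Divide the box into *cells* according to the function $k\mapsto\lfloor(\delta_1+\dots+\delta_k)/(hW^2)\rfloor$ and the same function for $\delta'$. These functions are monotone and bounded, so there are $m^{O(1)}$ cells.

Fix a cell. For each $p$, split its members into a *prefix* on $[1,p]$ and a *suffix* on $(p,m]$. The *type* of a prefix is the pair of multisets of parts of $\nu$ and $\nu'$ that it leaves unused. There are $e^{O(W)}$ types, and prefixes of one type have the same suffixes. So members of the cell, extensions of a prefix, and suffixes can be found by a search over types.

*A common frame.* Suppose the cell contains a $W'$-thick sequence $\tau^0$, where $W'$ is $W$ or $W/2$. Sorting changes each entry of $\tau^0$ by at most $5hW$. By Lemma 6(a), it changes each strength by at most $Ch$. Let $\beta$ be the frame of the sorted sequence. Then $\mathrm{cong}(\tau^0-\Phi(\beta))\le Ch$.

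Now suppose that $\tau-\tau^0$ has sum zero, entries of size at most $5hW$, and partial sums of size at most $3hW^2$. This covers the whole cell, with room to spare. Then $\mathrm{cong}(\tau-\tau^0)\le Ch$. By Lemma 5, $2\tau-\tau^0$ is in the image of $\Phi$, so its slacks are nonnegative. Hence $\tau$ is $(W'/2)$-thick, and it is close to $\beta$.

We therefore pick any member of the cell, and discard the cell if this member is not $(W/2)$-thick. No typical pair is discarded. Every remaining cell has a frame to which all its members are close.

*Claim. The prefixes of a given length and type can be divided efficiently into $e^{O(W)}$ groups with the following property. On each group there are $e^{O(W)}$ explicit functions such that, for any two suffixes $\psi,\psi_0$, the ratio $N(\cdot,\psi)/N(\cdot,\psi_0)$ is a linear combination of them up to relative error $e^{-cW}$.*

Given the claim, we maintain a positively weighted list of prefixes. At each step we extend all of them by one vertex. For each group we pick a suffix $\psi_0$ and compute estimates $\tilde N(\cdot,\psi_0)$ by Corollary 3. By Carathéodory's theorem, Gaussian elimination finds new nonnegative weights on $e^{O(W)}$ members of the group that preserve the weighted sum of $\tilde N(\cdot,\psi_0)f$ for each explicit function $f$.

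This preserves the weighted sum of $N(\cdot,\psi)$ up to a factor $1+O(e^{-cW})$, for every suffix $\psi$. We then round the weights to $O(W)$ significant bits. After $m$ steps, Corollary 3 evaluates the list. It remains to prove the claim.

*The groups.* Cut the classes at $p$, and number the classes in $[1,p]$ backwards as $I_1,I_2,\dots$. Put $t_0=C\log W$ and $t_1=CW$, with $C$ large. By (9), $P_{I_t,0,q}$ depends only on the prefix. For all $t,q\le t_0$, record the total score of $I_t$, and record $P_{I_t,0,q}/r^q$ rounded to a multiple of $2^{-q}W^{-3}$. The prefixes with the same record form a group. There are $W^{O(\log^2W)}$ groups.

Fix a reference prefix in the group. For another prefix in it, let $\Delta$ be the change in scores and $\Delta_{t,q}$ the change in $P_{I_t,0,q}$. Then $\Delta$ has sum zero, $\|\Delta\|_1=O(W^2)$ and $\mathrm{cong}(\Delta)\le Ch$.

The explicit functions are the monomials of degree at most $W$ in the following variables, for $t\le t_1$: the sum of $\Delta$ over $I_t$, of degree 1, and $\Delta_{t,q}$, of degree $q$. As in Theorem 2, there are $e^{O(W)}$ such monomials.

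*The ratio as a product.* Pass from the scores of $\psi_0$ to those of $\psi$ by $O(W^2)$ unit moves, matching surplus units with deficits from left to right. All entries and partial sums stay between their initial and final values. Split each move into short pairs along a shortest chain. All the intermediate sequences are close to $\beta$. By Theorem 2, the logarithm of the ratio is a constant plus $\sum\log R+O(e^{-cW})$, with one polynomial $R$ for each short pair.

Each short pair has its own vector $\theta$, and $\theta_k=\theta_p\,\rho(p,k)^\gamma$ for $k\le p$. By Lemma 3(a), the numbers $1/\theta_p$ are bounded by a geometric series along each chain. So their sum over all the short pairs is $O(W^2)$.

Say that two assignments of values to the symbols *differ by $\lambda$* if each symbol of each class $I$ changes by at most $\lambda\Theta_I$ times its radius. If all values are within half their radii, then $\log R$ changes by $O(\lambda)$, since $\|R-1\|\le1/2$.

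*Distant classes matter little.* For $k\in I_t$, the mirror image of Lemma 3(b) gives $e^{-\alpha_k}A_k\,\rho(p,k)^3\ge e^{h(t-1)}$, with $\beta$ in the role of $\alpha$. By (3), the first factor is at most $4w_k$, and at most $5\omega_{k-1}$ if $k>1$. Hence both $\theta_kw_k$ and $\theta_{k-1}\omega_{k-1}$ are at least $ce^{ct}\theta_p$.

This has two consequences. A vector with sum zero and $\ell_1$ norm $O(W^2)$, supported on $I_t\cup I_{t+1}\cup\cdots$, changes the $Y$-symbols by
$$\lambda\le CW^2e^{-ct}/\theta_p,\tag{13}$$
by Lemma 4. And by (9), the same bound holds for a change of $2^q\Delta_{t,q}$ in $P_{I_t,0,q}$.

Let $[1,k_0]$ be the union of the classes with $t>t_1$. Obtain $\Delta'$ from $\Delta$ by redistributing its total on $[1,k_0]$ in proportion to $e^{\beta_k}$. By (3), $\mathrm{cong}(\Delta')\le4\,\mathrm{cong}(\Delta)$. The class sums of $\Delta'$ are linear functions of the sums of $\Delta$ over $I_1,\dots,I_{t_1}$.

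For complex $|\zeta|\le2$, modify the symbol values of the reference prefix as follows. Add $\zeta^q\Delta_{t,q}$ to $P_{I_t,0,q}$ for $t\le t_1$, and add $\zeta\,g_I\cdot L^{-1}\Delta'$ to every $Y_I$. By (9) and Lemma 4, all values remain within half their radii. Let $F(\zeta)$ be the resulting value of $\sum\log R$.

By (13) at $t_1$, $F(1)$ differs from the true value for our prefix by $O(e^{-cW})$. Moreover, the assignments at $\zeta$ and at 0 differ by $O(W^{-3}/\theta_p)$. For the $P$-symbols this follows from the record when $t,q\le t_0$, from (9) when $q>t_0$, and from (13) when $t>t_0$. The $Y$-symbols depend only on the class sums of $\Delta'$. These vanish for $t\le t_0$, so (13) applies to them too.

Summing over the short pairs gives $|F(\zeta)-F(0)|\le1$. So the Taylor polynomial of degree $W$ of $e^{F(\zeta)}$ approximates $e^{F(1)}$ with relative error $O(2^{-W})$. At $\zeta=1$, this polynomial is a linear combination of the explicit functions, with coefficients that are the same for every prefix in the group. This proves the claim. □

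## 5 Counting for all score sequences

We return to an arbitrary sorted sequence $s$ and a uniform tournament with these scores. Put $\pi_{vv}=1/2$ and $\pi(I,J)=\sum_{i\in I,\,j\in J}\pi_{ij}$.

**Lemma 8** *(a) If $i<j$, then $\pi_{iv}\le\pi_{jv}$ for all $v$.*

*(b) The number of wins, or losses, of a vertex against a fixed set is distributed as a sum of independent Bernoulli variables.*

*(c) For $q$ vertex-disjoint triples $i_t<k_t<j_t$,*
$$\Pr(i_t\to j_t\text{ for all }t)\le4^q\Pr(i_t\to k_t\to j_t\text{ for all }t).$$

*(d) If $I\subseteq[1,k)$ and $J\subseteq(k,n]$, and $\mu=\pi(I,k)\pi(k,J)$, then $(\mu-1)/2\le\pi(I,J)\le6\mu+2$.*

Proof. (a) Delete the edges $iv$ and $jv$, or the edge $ij$ if $v\in\{i,j\}$. The remaining graph is symmetric in $i$ and $j$, so its counts do not increase when their scores move apart.

(b) For a vertex $v$ and a set $J$, replace $x_v$ by $t$ in the factors $x_v+x_j$ with $j\in J$, and by 1 in the other factors. Extract the coefficients of all remaining $x$-variables. The resulting generating polynomial has real roots.

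(c) Delete the $q$ triangles. The remaining graph is symmetric within each triple. A triangle has four orientations with $i\to j$. Compared with a cyclic orientation, each leaves either the same residual scores or scores with one unit moved from a lower vertex to a higher one. Replacing it by the cycle $i\to k\to j\to i$ therefore does not decrease the count.

(d) Reversing that cycle shows that $\Pr(i\to k\to j)\le\pi_{ij}$, and (c) gives $\pi_{ij}\le4\Pr(i\to k\to j)$. By (b), the losses of $k$ to $I$ and its wins against $J$ have variances at most their means. So the expectation of their product is within $\sqrt\mu\le(\mu+1)/2$ of $\mu$. □

**Lemma 9** *There is an absolute $c_0>0$ such that the following holds for large $M$. Suppose that $b-a\ge2M$ and $S_a,S_b\le M^2<S_t$ for all $a<t<b$. Let $\hat\delta=\lfloor\mathbb E\delta\rfloor$ and $\hat\delta'=\lfloor\mathbb E\delta'\rfloor$. Then $\hat\delta$ is nonincreasing, $\hat\delta'$ is nondecreasing, and $\sigma+\hat\delta-\hat\delta'$ is within 1 of a nondecreasing vector. With probability $1-O(n^3e^{-cM})$, the pair $(\delta,\delta')$ is typical for $W=c_0M$.*

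Proof. Let $\tau=\sigma+\delta-\delta'$ be the scores inside the block. By Lemma 8(a), $\mathbb E\tau$ and $\mathbb E\delta'$ are nondecreasing and $\mathbb E\delta$ is nonincreasing. This gives the first assertions.

Since $S_{a+1}>S_a$, we have $\pi(a+1,(a+1,n])\ge\pi([a],a+1)$. By Lemma 8(d), their product is at most $2M^2+1$. So $\pi([a],v)\le2M$ for all $v>a$. Likewise $\pi(v,(b,n])\le2M$ for all $v\le b$.

Let $\lambda=c_1M$, with $c_1$ small. Consider the event that, for every vertex and every interval, the numbers of wins and losses are within $2\sqrt{\lambda\mu}+\lambda$ of their respective means $\mu$. By Lemma 8(b) and Bernstein's inequality, it fails with probability $O(n^3e^{-\lambda})$. We work on this event. Each such count then lies between $\mu/2-3\lambda$ and $3\mu/2+3\lambda$.

*Prefixes.* Let $a<t<b$, $k=t-a$ and $k'=b-t$. Let $Y$ be the number of arcs from $(a,t]$ to $(t,b]$. We show that, outside a further event of probability $O(e^{-cM})$,
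$$Y\ge cM\min(k,k',M),\tag{14}$$
with $c$ independent of $c_1$. Average Lemma 8(d) over the vertices of $(t,b]$. For $I\subseteq(a,t]$, this gives
$$\pi(I,(t,n])\le(1+12M/k')\,\pi(I,(t,b])+2.\tag{15}$$
In the same way, $S_t\le(1+12M/k)\,\pi((a,t],(t,n])+2$.

Put $q=\lfloor M/300\rfloor$. If $k<2q$, then $k'\ge M$, and the last two inequalities give $\mathbb EY\ge kM/200$. So $Y\ge\mathbb EY/2-3\lambda k$ satisfies (14). The case $k'<2q$ is its mirror image.

Now let $k,k'\ge2q$. If $\pi(a+q,(t,n])\ge q$, apply (15) to $I=(a+q,a+2q]$. We get $\pi(I,(t,b])\ge cM^2$, and hence (14).

Otherwise every vertex up to $a+q$ has fewer than $q$ expected wins against $(t,n]$. Let $Z$ be the number of arcs from $[a]$ to $(t,n]$, and let $\Xi$ be the number of ordered $q$-tuples of vertex-disjoint such arcs. Apply Lemma 8(c) with middle vertices $a+1,\dots,a+q$. A sum of independent Bernoulli variables with mean $\mu$ has $L^p$ norm at most $\mu+p$. So Hölder's inequality gives
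$$\mathbb E\Xi\le\big(4(2M+2q)(3q)\big)^q\le(36Mq)^q.$$
On our event, each of the $Z$ arcs meets at most $5M$ of them. So $Z\ge M^2/3$ forces $\Xi\ge(M^2/4)^q$, which has probability at most $2^{-q}$.

The mirror argument either gives (14) or bounds the number of arcs from $[t]$ to $(b,n]$ by $M^2/3$. If both bounds hold, then $Y\ge S_t-2M^2/3>M^2/3$. This proves (14).

*Arbitrary subsets.* We have $|\tau_v-\mathbb E\tau_v|\le\epsilon M$, where $\epsilon\to0$ as $c_1\to0$. Obtain any $k$-subset $U$ of the block from $(a,t]$ by disjoint exchanges across $t$. An exchange lowers the total score only if the two expected scores differ by at most $2\epsilon M$, and then it lowers it by at most $2\epsilon M$.

Let $p\le\min(k,k')$ be the number of such exchanges. If $p<M$, then $2\epsilon Mp\le Y/2$ by (14). If $p\ge M$, consider the $p$ vertices on each side of the cut. Their expected scores lie within $4\epsilon M$ of each other. By Lemma 8(a), each one on the left has at least $p/2-4\epsilon M$ expected wins against those on the right. So $Y\ge p^2/5$, and again $2\epsilon Mp\le Y/2$.

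Hence $\mathrm{sl}_\tau(U)\ge Y/2$, and $\tau$ is $c_0M$-thick. Finally, for small enough $c_1$, the pair $(\delta,\delta')$ lies in the box. □

**Theorem 5** *There is a deterministic algorithm which, given any score sequence $s$ on $n$ vertices and any $\varepsilon\in(0,1)$, outputs a number between $(1-\varepsilon)N(s)$ and $(1+\varepsilon)N(s)$ in time $(n/\varepsilon)^{O(1)}$.*

Proof. Sort $s$, and put $M=\lceil C\log(2n/\varepsilon)\rceil$ and $W=c_0M$. The indices $k$ with $S_k\le M^2$, which include 0 and $n$, cut $[n]$ into blocks. We evaluate (1) from left to right.

In a block $(a,b]$ with fewer than $2M$ vertices, every $S_t$ is at most $S_a+S_b+(b-a)^2/4\le3M^2$. We cross such a block exactly, one vertex at a time.

In a longer block we estimate each $T(\nu,\nu')$. The vectors $\hat\delta,\hat\delta'$ of Lemma 9 are unknown, but they are monotone and have sums at most $M^2$. So there are $e^{O(M)}$ candidates. We apply Theorem 4 to every candidate that satisfies its hypothesis, and keep the largest answer.

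All terms of (1) are nonnegative. So the output is at most $(1+e^{-cW})^nN(s)$. It is at least $(1-e^{-cW})^n$ times the number of tournaments that are typical in every long block, for the true $\hat\delta,\hat\delta'$. By Lemma 9, this number is $(1-O(n^4e^{-cM}))N(s)$. For large $C$ the relative error is at most $\varepsilon$. The running time is $e^{O(M)}n^{O(1)}$. □

## 6 Conclusion

We have shown that tournaments with any given scores can be counted approximately in deterministic polynomial time. Since $\Pi$ is the Schur polynomial of the staircase shape, the same algorithm approximates all Kostka numbers of that shape. The exponent comes from a long chain of small constants, and it would be useful to have a scheme with a moderate one.

The natural next question is whether bipartite graphs with given degrees, the other family studied in [11], also admit a deterministic polynomial-time scheme. The recursion of Section 2 has a bipartite analogue. Our argument does not carry over as it stands, because it uses Lemma 6(a): in a tournament, large slack forces every vertex to play many uncertain games. In a sparse bipartite graph the slack can be large while every degree is bounded.

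## A Appendix: Potentials in the network

We prove Lemma 4. We first treat a source supported on an interval of bounded diameter, and then split a general source into such pieces.

*Local sources.* Suppose $\mathrm{cong}(g)\le1$ and $g$ is supported on an interval of $d$-diameter at most 5. We show that $\max u-\min u\le C$.

Let $f$ be $\max u-u$ or $u-\min u$, so that $f\ge0$ and $Lf=\pm g$. For a cut $k<m$, put
$$\lambda_k=\frac1{A_k}\sum_{i\le k}e^{\alpha_i}f_i,\qquad\mu_k=\frac1{B_{k+1}}\sum_{j>k}e^{-\alpha_j}f_j.$$

Let $p\le t<m$ with $A_t\le2A_p$. Let $v$ equal 1 on $[1,p]$ and 0 on $(t,m]$, and satisfy $Lv=0$ in between. Then $0\le v\le1$. Put $\kappa=\sum_{i\le p}(Lv)_i$, so that
$$\kappa\ge\frac{A_p}4\Big(B_{t+1}+\sum_{p<j\le t}(1-v_j)e^{-\alpha_j}\Big).$$
For $p<j\le t$ we have $w_j\le e^{-\alpha_j}A_t+e^{\alpha_j}B_{t+1}$. Hence
$$|g\cdot v|\le\omega_t+\sum_{p<j\le t}w_j(1-v_j)\le C\kappa.$$

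On $[1,p]$, the vector $Lv/\kappa$ is a probability vector within a factor 4 of the weights defining $\lambda_p$. On $(t,m]$, the same holds for $-Lv/\kappa$ and $\mu_t$. Since $f\cdot Lv=\pm g\cdot v$, the numbers $1+\lambda_p$ and $1+\mu_t$ agree within a constant factor.

The case $p=t$ compares $1+\lambda_k$ with $1+\mu_k$. So $1+\lambda_p$ and $1+\lambda_t$ agree within a constant factor whenever $A_t\le2A_p$. By the mirror argument, they also do so whenever $B_{p+1}\le2B_{t+1}$. One of these conditions holds for any two consecutive cuts, by (3) and $w_k\ge4$. So $1+\lambda_k$ varies by a bounded factor over all cuts adjacent to a vertex of the interval.

By the maximum principle, $f$ vanishes at some vertex $k$ of the interval. There $\sum_jw_{kj}f_j\le w_k$. By (3), either $e^{\alpha_k}B_{k+1}$ or $e^{-\alpha_k}A_{k-1}$ is at least $w_k/4$. So $\mu_k\le16$ or $\lambda_{k-1}\le16$. Thus $\lambda\le C$ at all the cuts under consideration, for both choices of $f$. At any one cut, the two values of $\lambda$ add up to $\max u-\min u$.

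*Splitting the source.* Let $i<j$ be short. Normalize so that $\max(\theta_i,\theta_j)=1$ and $\mathrm{cong}_\theta(g)=1$. Put $I_0=[i,j]$. Divide $(j,m]$ into consecutive intervals $I_1,I_2,\dots$, each the shortest one that carries at least half of the remaining weight $\sum e^{-\alpha_k}$. Each $I_r$ has $d$-diameter at most 1, and $\theta\le C4^{\gamma r}$ on it.

Let $\nu_r$ be the probability vector on $I_r$ proportional to $e^{-\alpha_k}$, and let $F_r$ be the sum of $g$ up to the end of $I_r$. For $r\ge1$ put
$$g^{(r)}=g|_{I_r}+F_{r-1}\nu_r-F_r\nu_{r+1}.$$
Define the mirror pieces to the left of $i$, and let $g^{(0)}$ be what remains of $g$. Every piece has sum zero and is supported on at most three consecutive intervals.

If $I_r$ starts at $p$, then $|F_{r-1}|\le C4^{\gamma r}A_{p-1}B_p$ and $\nu_r(k)\le2e^{-\alpha_k}/B_p$. So for $k\in I_r$, (3) gives
$$|F_{r-1}|\,\nu_r(k)\le C4^{\gamma r}w_k,\qquad|F_{r-1}|\sum_{l>k}\nu_r(l)\le C4^{\gamma r}\omega_k.$$
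Hence $\mathrm{cong}(g^{(r)})\le C4^{\gamma r}$ for all $r\ge0$. By the local case, $u^{(r)}=L^{-1}g^{(r)}$ has oscillation $O_r\le C4^{\gamma r}$.

*Decay.* Consider the random walk with transition probabilities $w_{kl}/w_k$. Start it to the left of $I_t$, and stop it when it first reaches $I_t\cup I_{t+1}\cup\cdots$. The law of its endpoint is within a factor 4 of the law proportional to $e^{-\alpha_l}$ on that set. So two such walks can be coupled to end at the same vertex with probability at least $1/4$.

Let $K\ge1$ be least such that both endpoints precede $I_{t+K}$. Then $\Pr(K>k)\le8\cdot2^{-k}$. So for a small absolute $c_2>0$,
$$\mathbb E\big[e^{c_2K};\ \text{the endpoints differ}\big]\le1.$$

Let $o_t$ be the oscillation of $u^{(r)}$ to the left of $I_t$. For $t\le r$, the function $u^{(r)}$ is harmonic there, so $o_t\le\mathbb E[o_{t+K};\ \text{the endpoints differ}]$. Downward induction on $t$ gives $o_t\le O_re^{-c_2(r-t)}$. In particular,
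$$|u^{(r)}_i-u^{(r)}_j|\le C4^{\gamma r}e^{-c_2r}.$$
The mirror pieces satisfy the same bound. Choose $\gamma\le1/4$ with $4^\gamma<e^{c_2}$, and sum over all the pieces. □
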